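\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\dd{{\rm d}}
\def\Ai{{\rm Ai}}
\def\tr{{\rm tr}\,}
\def\eps{\varepsilon}
\def\cav{^{\setminus\mu}}

\begin{document}

\title{The mini-batch SAT/UNSAT transition of persistent Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Persistent stochastic gradient descent keeps each sample in its mini-batch for a time of order $\tau$. The mini-batch is then a constraint satisfaction problem of its own, which may be satisfiable when the training set is not. We ask what happens to the algorithmic noise when the batch size crosses this threshold, and we answer rigorously for Gaussian mixture classification with the quadratic loss. We find a closed equation for the response function at every $\tau$. As $\tau\to\infty$ the stationary state has a phase transition in the batch size. The ratio of fluctuations to susceptibility tends to a positive temperature for unsatisfiable mini-batches and vanishes as $1/\tau$ for satisfiable ones. The squared distance between two replicas stays bounded on both sides and diverges as $\tau^{1/3}$ at the threshold. In a critical window of width $\tau^{-1/3}$ we compute the response and the distance exactly, in terms of Airy functions.
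\end{abstract}

\maketitle

\emph{Introduction --} The noise of stochastic gradient descent (SGD) comes from disagreement between mini-batches. It is usually modelled as a small, rapidly decorrelating force. This picture fails when a mini-batch is kept long enough for the weights to adapt to it, as in the \emph{persistent} SGD (p-SGD) of Ref.~\cite{MKUZ}.

Mignacco and Urbani \cite{MU} measured the noise of p-SGD in two ways: by an effective temperature read from the fluctuation-dissipation (FDT) plot, and by the distance between two replicas with independent sampling histories. Numerically, both measures increase with the persistence time and peak at an intermediate batch size. Their study distinguishes a satisfiable (SAT) phase, where the training set can be fitted exactly, from an unsatisfiable (UNSAT) one. However, at large persistence the weights follow the current mini-batch, which has its own SAT/UNSAT threshold. \emph{What happens to the noise when the training set stays UNSAT and the mini-batch crosses its threshold?}

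Existing theory does not settle this question. Dynamical mean-field equations have been proved on bounded time intervals for gradient flow and several forms of SGD \cite{CCM,Ger,FW,NI}, and for p-SGD they have been integrated numerically \cite{MKUZ,MU}. Exact analyses of least squares treat mini-batches that are redrawn at each step \cite{PPAP,LCPP} or reshuffled \cite{LSR}. The divergence of least squares at the interpolation threshold is classical \cite{KH,HMRT}, and its critical dynamics has been studied for the case where the whole dataset is at threshold \cite{LG}. The same divergence appears when independent blocks of data are fitted exactly, one after another \cite{Lin}. In p-SGD, by contrast, the constraints are replaced continuously while the slow modes are still relaxing.

In this work we solve this competition for the data and the algorithm of Ref.~\cite{MU}, with the quadratic loss in place of the squared hinge. We prove that the mini-batch threshold is a dynamical phase transition, and we obtain its exponents and scaling functions. To our knowledge these are the first exact results on the stationary state of p-SGD in high dimensions. They locate the noisiest batch size at large persistence, and they show that the two noise measures can behave very differently.

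\section{Model and Methods}

We draw $M$ independent samples $x_\mu\sim\mathcal N(y_\mu v^*/\sqrt N,\Delta I_N)$, with equiprobable labels $y_\mu=\pm1$ and $|v^*|^2=N$. We let $N\to\infty$ with $M/N\to\alpha>1$. The loss of sample $\mu$ is $\frac12(\kappa-y_\mu x_\mu^\top w/\sqrt N)^2$, with $\kappa>0$, and there is no regularization. A set of samples can be fitted exactly if and only if it has at most $N$ elements, so the training set is UNSAT.

The weights $w$ follow the gradient flow of the total loss of the samples with $s_\mu(t)=1$. The $s_\mu(t)\in\{0,1\}$ are independent stationary Markov chains, with rate $1/\tau$ from $0$ to $1$ and rate $(1-b)/b\tau$ from $1$ to $0$. Here $b\in(0,1)$ is the batch size and $\tau$ is the persistence time.

We measure time in units of $1/\Delta$ and center the weights at the population minimizer $w^\circ=\kappa v^*/(1+\Delta)$. Put
\[
u=\sqrt\Delta\,(w-w^\circ),\qquad \xi_\mu=\frac{y_\mu x_\mu}{\sqrt{N\Delta}},\qquad \zeta_\mu=\kappa-\frac{y_\mu x_\mu^\top w^\circ}{\sqrt N}.
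\]
Then $\zeta_\mu\xi_\mu$ has mean zero, $\zeta_\mu^2$ has mean $\sigma^2=\kappa^2\Delta/(1+\Delta)$, and
\begin{equation}\label{dyn}
\dot u=\sum_\mu f_\mu\xi_\mu,\qquad f_\mu=s_\mu r_\mu,\qquad r_\mu=\zeta_\mu-\xi_\mu^\top u .
\end{equation}
The relevant parameters are
\begin{equation}
a=\alpha b,\qquad \delta=a-1,\qquad \nu=\frac1{b\tau\Delta},\qquad \eps=(1-b)\nu .
\end{equation}
The mini-batch is SAT for $\delta<0$ and UNSAT for $\delta>0$. A sample enters it at rate $b\nu$ and leaves it at rate $\eps$.

We write $\langle\cdot\rangle$ for the average over the sampling, and $\E$ for the average over sampling and data. The latter discards a set of atypical datasets of vanishing probability, specified in Appendix~\ref{A}. There we also show that the dynamics reaches its stationary state at a rate independent of $N$.

Let $\Phi(t,t')=\partial u(t)/\partial u(t')$. The response function and the stationary distance between two replicas with the same data are
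\begin{equation}
R_N(t)=\frac1N\E\,\tr\Phi(t,0),\qquad d_N^2=\lim_{t\to\infty}\frac1N\E\,|u^1(t)-u^2(t)|^2 .
\end{equation}
We will show that $R_N$ has a limit $R$. We let $d^2$ be any limit point of $d_N^2$; all statements hold for every choice. Finally, we define
\begin{equation}
g(z)=\int_0^\infty e^{-zt}R(t)\,\dd t,\qquad \chi=g(0),\qquad T=\frac{d^2}{2\chi}.
\end{equation}
The total decay of the correlation function is $d^2/2$. Hence $-1/T$ is the slope of the chord joining the two ends of the FDT plot, and $T$ is the effective temperature of Ref.~\cite{MU} whenever that plot is straight. In the original units, $d^2$ and $\chi$ are divided by $\Delta$ and $T$ is unchanged.

We compute the response by the dynamical cavity method. The distance needs a second idea. We compare the weights with the ridge solution of the \emph{current} mini-batch, and impose stationarity for all values of the ridge parameter at once. Near the threshold this gives two differential equations in that parameter. They have bounded analytic solutions for only one value of $d^2$.

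\section{Results}

We first describe the stationary state at arbitrary persistence.

\begin{theorem}\label{T1}
Let $\alpha>1$, $b\in(0,1)$ and $\tau>0$. Then $R_N$ converges to a completely monotone, exponentially decaying function $R$, determined by
\begin{equation}\label{MP}
\frac1{g(z)}=z+\frac{a}{1+b\,g(z)+(1-b)\,g(z+\nu)},\qquad z\ge0 .
\end{equation}
In the stationary state, $\E|f|^2/N\to\sigma^2/\chi$ and $\E|\langle u\rangle-u_{\rm LS}|^2/N\to0$, where $u_{\rm LS}$ is the least-squares solution for the full training set.
\end{theorem}

Equation~\eqref{MP} interpolates between two Marchenko--Pastur equations. At $\nu=\infty$ it describes the full dataset with weight $b$, and at $\nu=0$ it describes a frozen mini-batch. The theorem also says that the mini-batch loss is inversely proportional to the susceptibility, and that persistence does not bias the mean weights.

We now take $\tau\to\infty$, always after $N\to\infty$. We write $X\asymp Y$ when $X/Y$ stays between two positive constants.

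\begin{theorem}[The two phases]\label{T2}
Fix $\alpha>1$.
\begin{enumerate}
\item[(i)] If $b>1/\alpha$ is fixed and $\tau\to\infty$, then
\[
\chi\to\frac1{a-1},\qquad d^2\to2\sigma^2\Big(\frac1{a-1}-\frac1{\alpha-1}\Big),\qquad T\to\sigma^2\,\frac{\alpha-a}{\alpha-1}.
\]
\item[(ii)] If $b<1/\alpha$ is fixed and $\tau\to\infty$, then $\chi\asymp\tau$, $d^2\asymp1$ and $T\asymp1/\tau$.
\item[(iii)] Uniformly for $b$ in a compact subset of $(0,1)$, we have $d^2\le C/|\delta|$ whenever $\eps\le\min(1,|\delta|^3)$.
\end{enumerate}
\end{theorem}

At infinite persistence the temperature is therefore a sawtooth in the batch size. It is zero below $b=1/\alpha$, jumps to $\sigma^2$ there, and decreases linearly to zero at $b=1$. For SAT mini-batches the two noise measures separate: the replicas stay a finite distance apart, while more persistence eventually \emph{lowers} $T$.

Our main result resolves the jump. For real $h$, let $\hat h=2^{1/3}h$ and
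\begin{equation}\label{kq}
k(h)=h-\frac{\Ai'(h^2)}{\Ai(h^2)},\qquad
q(h)=2^{-1/3}\,\frac{k(h)}{k(\hat h)}\;\frac{\int_{\hat h^2}^\infty\Ai(x)\,\dd x}{\Ai(\hat h^2)} .
\end{equation}

\begin{theorem}[The critical window]\label{T3}
Fix $\alpha>1$. Let $\tau\to\infty$ and $b\to1/\alpha$ in such a way that $\delta/(2\eps^{1/3})\to h\in\mathbb R$. Then, for $z\ge0$,
\begin{equation}\label{airy}
\eps^{1/3}g(\eps^{2/3}z)\to\left[h-\frac{\Ai'(z+h^2)}{\Ai(z+h^2)}\right]^{-1},
\end{equation}
and
\begin{equation}\label{main}
\eps^{1/3}d^2\to2\sigma^2q(h),\qquad T\to\sigma^2k(h)q(h).
\end{equation}
\end{theorem}

Exactly at $b=1/\alpha$ we have $q(0)=6^{-1/3}\Gamma(2/3)$, so that
\begin{equation}
d^2\sim2\sigma^2\,\Gamma(2/3)\left(\frac{\Delta\,\tau}{6(\alpha-1)}\right)^{1/3}.
\end{equation}
Together with Theorem~\ref{T2}(iii), this locates the noisiest batch size. On any compact interval in $(0,1)$ that contains $1/\alpha$, the distance is maximal at
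\[
b=1/\alpha+O(\tau^{-1/3}).
\]
The mean squared error on a new sample is at least $\sigma^2+d^2/2$, so it diverges there too, although the mean weights are unaffected.

The peak is asymmetric. The asymptotics of $\Ai$ give $q(h)\sim1/(2h)$ as $h\to+\infty$, and $q(h)\sim1/|h|$ as $h\to-\infty$. On the UNSAT flank, $d^2/2\approx\sigma^2/\delta$ is the squared norm per coordinate of the mini-batch minimizer. On the SAT flank, $d^2/2\approx2\sigma^2/|\delta|$ is \emph{twice} that of the minimum-norm interpolant. The product $kq$ tends to $0$ as $h\to-\infty$ and to $1$ as $h\to+\infty$, which matches the jump in Theorem~\ref{T2}.

\section{Discussion}

The exponents have a simple heuristic reading. At threshold, the modes of a frozen mini-batch with relaxation rate of order $\gamma$ carry a variance of order $\gamma^{-1/2}$. They are scrambled once a fraction $\gamma^{1/2}$ of the samples has been replaced, which takes a time $\gamma^{1/2}/\eps$. They can be excited only if this time exceeds $1/\gamma$. The cutoff is therefore $\gamma\sim\eps^{2/3}$, and the variance is $\eps^{-1/3}$.

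Several ingredients have precedents. A shift of the Laplace variable by the switching rate appears in the effective-medium theory of dynamically disordered lattices \cite{HZ}, and in Kraichnan's equation with an exponential kernel \cite{GM}. The passage from a nonlinear functional equation to a Riccati equation is familiar from polygon models \cite{PB}. We know of no precedent for the function $q$.

Our results concern the quadratic loss, in continuous time and without a ridge, and $T$ is the average slope of the FDT plot. The UNSAT data of Ref.~\cite{MU} use the squared hinge, a ridge and the late-time slope, so there is no contradiction with them. For the unregularized squared hinge we expect a transition where the mini-batch becomes linearly separable. We have not proved this, and the exponents may differ.

\appendix

\section{Frozen mini-batches and the stationary state}\label{A}

In Appendices~\ref{A} and~\ref{B}, constants may depend on every parameter except $N$. Let $\Xi$ be the matrix with rows $\xi_\mu^\top$. A subscript $s$ restricts to the rows in the mini-batch, and a superscript $\setminus\mu$ deletes sample $\mu$. For $\gamma>0$ put
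\[
W=\Xi^\top\Xi,\quad H=\Xi_s^\top\Xi_s,\quad K=\Xi_s\Xi_s^\top,\quad G=(H+\gamma)^{-1},\quad g_\mu=\xi_\mu^\top G\cav\xi_\mu .
\]

\paragraph*{\bf Static facts --} Take the first axis along $v^*$. The entries of $\Xi$ are independent $\mathcal N(0,1/N)$, except that those of the first column have mean $(N\Delta)^{-1/2}$. The vector $\zeta$ is a function of that column and is asymptotically orthogonal to it. By rotation invariance of the other columns, $H$ is distributed as a Wishart matrix whose first row and column are multiplied by a factor tending to $\sqrt{1+1/\Delta}$. Define $g_0>0$, $\omega$ and $Y$ by
\begin{equation}\label{g0}
\frac1{g_0}=\gamma+\frac a{1+g_0},\qquad \omega=\gamma(1+g_0),\qquad Y=\frac a\omega .
\end{equation}
We use the Marchenko--Pastur law, the concentration of extreme singular values and of quadratic forms \cite{BS,Ver}, and the Sherman--Morrison formula for the first column. They give the following, in probability.
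\begin{enumerate}
\item[(F1)] $\tr G/N\to g_0$, $\ \max_\mu|g_\mu-g_0|\to0$, and $G_{11}\le g_0+o(1)$.
\item[(F2)] The nonzero eigenvalues of $H$ and $K$ are at least $(\sqrt a-1)^2-o(1)$.
\item[(F3)] $\zeta_s^\top(K+\gamma)^{-1}\zeta_s/N\to\sigma^2Y(\gamma)$, together with the derivatives in $\gamma$.
\end{enumerate}
Now let $\gamma\to0$. If $a>1$, the mini-batch minimizer $u_s$ satisfies
\begin{equation}\label{LS}
|u_s|^2/N\to\sigma^2/\delta,\qquad |\zeta_s-\Xi_su_s|^2/N\to\sigma^2\delta .
\end{equation}
The same holds for $u_{\rm LS}$, with $\alpha-1$ in place of $\delta$. If $a<1$, then $\omega\to|\delta|$, $Y\to a/|\delta|$ and $-Y'\to a/|\delta|^3$.

For suitable $c_0,C_0>0$, independent of $b$ and $\tau$, the event
\[
\mathcal G=\{c_0\le W\cav\le W\le C_0\ \text{for all }\mu,\quad |\zeta|^2\le C_0N\}
\]
has probability tending to one. The average $\E$ includes its indicator.

\paragraph*{\bf Mixing --} The propagator solves $\partial_t\Phi=-H(t)\Phi$, so it is a contraction. The next proof is the persistent-excitation argument of adaptive control \cite{And}.

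\begin{lemma}\label{mix}
On $\mathcal G$, for every vector $v$ and every initial mini-batch, $\langle|\Phi(t,0)v|^2\rangle\le Ce^{-ct}|v|^2$. The same holds for $\Phi\cav$.
\end{lemma}
\begin{proof}
Let $v_t=\Phi(t,0)v$ and $n_t=|H(t)^{1/2}v_t|$, so that $|v|^2-|v_1|^2=2\int_0^1n_t^2$. For $t\le1$ we have $|v-v_t|\le C_0^{1/2}\int_0^1n$, hence $|H(t)^{1/2}v|\le n_t+C_0\int_0^1n$. Therefore
\[
\int_0^1v^\top H(t)v\,\dd t\le(1+C_0)^2\int_0^1n_t^2\,\dd t .
\]
From any initial mini-batch, $\langle H(t)\rangle\ge b(1-e^{-\nu t})c_0$. So $\langle|v_1|^2\rangle\le(1-c)|v|^2$, and the Markov property concludes.
\end{proof}

Every solution of \eqref{dyn} thus approaches the stationary one,
\[
u(0)=\int_0^\infty\Phi(0,-t)\,\Xi_{s(-t)}^\top\zeta_{s(-t)}\,\dd t .
\]
Since $|\Phi v|^4\le|v|^2|\Phi v|^2$, Minkowski's inequality gives
\begin{equation}\label{four}
\langle|u|^4\rangle\le CN^2 .
\end{equation}
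Events of vanishing probability therefore contribute $o(1)$ to the quadratic averages below. In particular, when averaging over sample $\mu$ at fixed cavity quantities, we may replace $\mathcal G$ by the analogous event for the other samples.

\paragraph*{\bf Positivity --} The generator $\mathcal L$ of $s(t)$ is reversible. Hence $\langle\Phi(0,-t)\,|\,s(0)\rangle=e^{-t(H-\mathcal L)}I$. The operator $H-\mathcal L$ acts on matrix functions of $s$, and it is self-adjoint and nonnegative for the scalar product $\langle\tr X^\top X'\rangle/N$. It follows that $R_N$ is completely monotone. For a symmetric matrix $A=A(s(0))$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
R_N^A(t):=\frac1N\E\,\tr A\Phi(0,-t),\qquad R_N^A(t)^2\le R_N(2t)\,\frac{\E\,\tr A^2}{N}.
\end{equation}

\section{Cavity derivation of the response}\label{B}

We consider the stationary solution of the slightly more general equation
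\begin{equation}\label{gen}
\dot u=-zu+j+\Xi^\top f,\qquad z\ge0 .
\end{equation}
Here the field $j$ and the targets $\zeta$ may be any vectors of norm $O(\sqrt N)$ that are independent of the sampling. The bound \eqref{four} still holds. Quantities without a time argument are taken at time $0$.

\begin{lemma}\label{cavity}
For $A=I$ or $A=\gamma G$,
\[
\xi_\mu^\top A\cav(u-u\cav)=\int_0^\infty e^{-zt}R_N^A(t)f_\mu(-t)\,\dd t+{\rm err}_\mu,\qquad \E|{\rm err}|^2=o(N).
\]
\end{lemma}
\begin{proof}
By Duhamel's formula,
\begin{equation}\label{duh}
u-u\cav=\int_0^\infty e^{-zt}\Phi\cav(0,-t)\,\xi_\mu f_\mu(-t)\,\dd t .
\end{equation}
So the claim holds without error if $R_N^A(t)$ is replaced by $\rho_\mu(t)=\xi_\mu^\top A\cav\Phi\cav(0,-t)\xi_\mu$.

Fix $t$. The matrix $A\cav\Phi\cav$ has norm at most one and is independent of $\xi_\mu$. By the Hanson--Wright inequality \cite{Ver} and a union bound, $\max_\mu|\rho_\mu-\tr A\cav\Phi\cav/N|\to0$ in probability. Deleting sample $\mu$ changes $\tr A\Phi$ by at most $1+t|\xi_\mu|^2$. This lets us drop the superscripts. By the Efron--Stein inequality, it also shows that $\tr A\Phi/N$ has variance $O(1/N)$.

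Thus $\max_\mu|\rho_\mu(t)-R_N^A(t)|\to0$ in probability, and this maximum is bounded on $\mathcal G$. With \eqref{four},
\[
\frac1N\sum_\mu\E\big[(\rho_\mu(t)-R_N^A(t))^2f_\mu(-t)^2\big]\to0 .
\]
Lemma~\ref{mix}, applied conditionally on the history up to time $-t$, bounds the left side by $Ce^{-ct}$. Minkowski's inequality and dominated convergence finish the proof.
\end{proof}

\paragraph*{\bf Proof of Theorem~\ref{T1} --} Let $g_N$ be the Laplace transform of $R_N$. Lemma~\ref{cavity} with $A=I$ reads
\[
r_\mu=(\zeta_\mu-\xi_\mu^\top u\cav)-\int_0^\infty e^{-zt}R_N(t)f_\mu(-t)\,\dd t-{\rm err}_\mu .
\]
Multiply by $s_\mu-b$ and average over the sampling. The first term drops out, being independent of $s_\mu$. For the second, the Markov property and $s_\mu f_\mu=f_\mu$ give, as usual for telegraph noise \cite{SL},
\[
\langle(s_\mu(0)-b)f_\mu(-t)\rangle=e^{-\nu t}(1-b)\langle f_\mu\rangle .
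\]
Hence, with errors measured in $L^2$,
\begin{equation}\label{beta}
\langle f\rangle=\beta_N\langle r\rangle+o(\sqrt N),\qquad \beta_N(z)=\frac b{1+(1-b)g_N(z+\nu)}\in[c,b].
\end{equation}
Averaging \eqref{gen} now yields
\begin{equation}\label{mean}
\langle u\rangle=(z+\beta_NW)^{-1}(j+\beta_N\Xi^\top\zeta)+o(\sqrt N).
\end{equation}

Take $\zeta=0$, and let $j$ have independent random signs as entries. Then $\E\,j^\top u/N=g_N(z)$. The $R_N$ are uniformly Lipschitz and bounded by $Ce^{-ct}$, so they have subsequential limits, which are completely monotone. By \eqref{mean}, each limit satisfies
\begin{equation}\label{sub}
g(z)=\int\frac{\pi_\alpha(\dd x)}{z+\beta(z)x},\qquad \beta(z)=\frac b{1+(1-b)g(z+\nu)} .
\end{equation}
Here $\pi_\alpha$ is the limiting spectral law of $W$, supported on $[(\sqrt\alpha-1)^2,(\sqrt\alpha+1)^2]$. The Marchenko--Pastur equation turns \eqref{sub} into $1/g=z+\alpha\beta/(1+\beta g)$, which is \eqref{MP}.

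For $z_0>\sqrt a$, Eq.~\eqref{MP} is a fixed-point equation for a contraction, of ratio $a/z_0^2$, on bounded nonnegative functions on $[z_0,\infty)$. The limit is therefore unique.

Finally, take $z=0$, $j=0$ and the true targets. Then \eqref{mean} gives $\langle u\rangle=u_{\rm LS}+o(\sqrt N)$. Stationarity of $|u|^2$ gives $\langle f^\top\Xi u\rangle=0$, that is, $\langle|f|^2\rangle=\zeta^\top\langle f\rangle$. By \eqref{beta} and \eqref{LS},
\begin{equation}\label{loss}
\frac1N\E|r_s|^2=\frac1N\E\,\zeta_s^\top r_s\to\beta(0)(\alpha-1)\sigma^2=\frac{\sigma^2}{\chi}.
\end{equation}
The last equality is \eqref{sub} at $z=0$, since $\int\pi_\alpha(\dd x)/x=1/(\alpha-1)$. \qed

\section{The response at large persistence}\label{C}

From now on, constants do not depend on $\tau$, nor on $b$ within a compact subset of $(0,1)$. The function $g$ is positive and decreasing, and $g(z)\le1/z$. With $g_+(z)=g(z+\nu)$, Eq.~\eqref{MP} is equivalent to
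\begin{equation}\label{diff}
(1-b)(g-g_+)=1-\delta g-zg\,[1+bg+(1-b)g_+].
\end{equation}

\paragraph*{\bf UNSAT mini-batches --} Let $\delta>0$. At $z=0$, Eq.~\eqref{diff} gives $\chi\le1/\delta$. Let $\nu\to0$ at fixed $b$, along a subsequence on which every $g(n\nu)-1/\delta$ has a limit $x_n$. Then $(1-b)x_{n+1}=(1-b+\delta)x_n$. The $x_n$ are bounded, so they vanish, and $\chi\to1/\delta$.

We also need a uniform lower bound. If $\delta\chi\le1/2$, the right side of \eqref{diff} is at least $1/4$ for $0\le z\le1/[4\chi(1+\chi)]$. Summing over $z=0,\nu,2\nu,\dots$ in this range gives $16\eps\chi^2(1+\chi)\ge1$. Hence
\begin{equation}\label{lowU}
1/\chi\le C\delta\qquad\text{if }\eps\le\min(1,\delta^3).
\end{equation}

\paragraph*{\bf SAT mini-batches --} Let $a<1$ and $U=1/g$. By \eqref{MP} and the convexity of $1/x$,
\[
U(z)\le z+a\,[\,bU(z)+(1-b)U(z+\nu)\,].
\]
Iterating from $z=0$, and using $U(z)\le z+a$ for the remainder, gives $U(0)\le\eps\sum_n na^n$. Also, \eqref{diff} at $z=0$ reads $(a-b)\chi=1+(1-b)g(\nu)$. Therefore
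\begin{equation}\label{lowS}
\frac{\delta^2}{a\eps}\le\chi\le\frac{1+1/\nu}{a-b},
\end{equation}
and $\chi\asymp\tau$ at fixed $b$.

\paragraph*{\bf Critical window --} We first bound $g$ on an interval that extends to negative $z$.

\begin{lemma}\label{gap}
In the limit of Theorem~\ref{T3}, there is $\theta>0$ such that $g(-\theta\eps^{2/3})\le C\eps^{-1/3}$ for small $\eps$.
\end{lemma}
\begin{proof}
For $z\ge0$, Eq.~\eqref{diff} implies both $bzg^2+\delta g\le1$ and $(1-b)(g-g_+)\le1+|\delta|g$. The first inequality gives $g(\eps^{2/3})\le C\eps^{-1/3}$. Iterate the second over the $O(\eps^{-1/3})$ steps from $\eps^{2/3}$ down to $0$. Since $\delta=O(\eps^{1/3})$, this gives $\chi\le L\eps^{-1/3}$ for some constant $L$.

By Bernstein's theorem, $g(z)=\int\varrho(\dd x)/(x+z)$ for a probability measure $\varrho$. Let $x_0>0$ be the bottom of its support. Equation~\eqref{diff} extends analytically to $z>-x_0$. As long as $-\eps^{2/3}\le z\le0$ and $g(z)\le2L\eps^{-1/3}$, its right side is bounded by a constant. For such $z$ with $z\ge-\theta\eps^{2/3}$, summing over steps gives
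\[
g(z)\le\chi+C(\theta\eps^{-1/3}+1)<2L\eps^{-1/3},
\]
provided $\theta$ and $\eps$ are small. By continuity, $g<2L\eps^{-1/3}$ for all $z>-\min(x_0,\theta\eps^{2/3})$.

It remains to exclude $x_0\le\theta\eps^{2/3}$. In that case $\beta(z)\ge c\eps^{1/3}$ for $z\ge-x_0$, so the denominator in \eqref{sub} stays positive there. Moreover, $\beta$ is analytic for $z>-x_0-\nu$. Then \eqref{sub} continues $g$ analytically through $-x_0$, which is impossible because $x_0$ lies in the support of $\varrho$.
\end{proof}

The functions $\eps^{1/3}g(\eps^{2/3}z)$ are thus uniformly bounded on ${\rm Re}\,z>-\theta$. Let $\tilde g$ be a subsequential limit. Since $(1-b)\nu=\eps$, Eq.~\eqref{diff} becomes
\[
-\tilde g'=1-2h\tilde g-z\tilde g^2 .
\]
On $[0,\infty)$ the function $\tilde g$ is nonnegative and nonincreasing. It cannot vanish on a half-line, so it is positive. The function $y(z)=\exp\int_0^z(h-1/\tilde g)$ then solves $y''=(z+h^2)y$ and satisfies $y\le e^{hz}$. So $y$ is a multiple of $\Ai(z+h^2)$. This proves \eqref{airy}. In particular, $k(h)>0$ for all real $h$, and
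\begin{equation}\label{chi}
\eps^{1/3}\chi\to1/k(h).
\end{equation}

\section{Balance equations and the distance in the two phases}\label{D}

Let $m=G\,\Xi_s^\top\zeta_s$ be the ridge solution of the current mini-batch, let $\hat\zeta_\mu=\zeta_\mu-\xi_\mu^\top m$ be its residuals, and put $\phi=\gamma Gu$. Along a subsequence in $N$, define
\[
Q=\lim\frac{\E|u|^2}N,\qquad B(\gamma)=\lim\frac{\E\,u^\top m}N,\qquad D(\gamma)=\lim\frac{\E\,u^\top\phi}N,\qquad J=Q-D .
\]
By Montel's theorem we may assume that the convergence is locally uniform for $\gamma\in\mathbb C\setminus(-\infty,0]$. Theorem~\ref{T1} and \eqref{LS} give
\begin{equation}\label{dQ}
d^2=2\Big(Q-\frac{\sigma^2}{\alpha-1}\Big).
\end{equation}
We note that $\partial_\gamma m=-Gm$ and $\partial_\gamma(\gamma G)=GHG$, and that
\begin{equation}\label{JD}
J=\lim\frac1N\E\,|(K+\gamma)^{-1/2}\,\Xi_su|^2,\qquad D'=\lim\frac1N\E\,|(K+\gamma)^{-1}\Xi_su|^2 .
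\end{equation}

\begin{lemma}\label{bal}
For $\gamma>0$ the limits
\[
O_1=\lim\E[(\xi_\mu^\top\phi)\hat\zeta_\mu\,|\,s_\mu=0],\qquad O_2=\lim\E[(\xi_\mu^\top\phi)^2\,|\,s_\mu=0]
\]
exist and satisfy
\begin{align}
\sigma^2/\chi-\sigma^2\gamma Y+\gamma B+\eps YO_1+\eps\omega B'&=0,\label{b1}\\
2\gamma(B-J)-\eps YO_2+\eps\omega D'&=0.\label{b2}
\end{align}
\end{lemma}
\begin{proof}
The mean rates of change of $u^\top m/N$ and $u^\top\phi/N$ vanish. Each has three contributions.

\emph{Flow.} We have $\hat\zeta_s=\gamma(K+\gamma)^{-1}\zeta_s$ and $\Xi_s^\top\hat\zeta_s=\gamma m$. Hence
\[
\dot u^\top m=r_s^\top(\zeta_s-\hat\zeta_s)=r_s^\top\zeta_s-\zeta_s^\top\hat\zeta_s+\gamma u^\top m .
\]
With \eqref{loss} and (F3), this gives the first three terms of \eqref{b1}. Likewise, $2\gamma u^\top G\dot u=2\gamma(u^\top m-u^\top GHu)$ gives the first term of \eqref{b2}.

\emph{Entries.} When sample $\mu$ enters, $m$ changes by $G\xi_\mu\hat\zeta_\mu/(1+g_\mu)$ and $G$ changes by $-G\xi_\mu\xi_\mu^\top G/(1+g_\mu)$. By (F1) and \eqref{four} we may replace $g_\mu$ by $g_0$. The number of entries per unit time, divided by $N$, is $b\nu\,\alpha(1-b)=\eps a$. This gives $\eps YO_1$ and $-\eps YO_2$.

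\emph{Exits.} When sample $\mu$ leaves, the changes are $-(1+g_\mu)G\xi_\mu\hat\zeta_\mu$ and $(1+g_\mu)G\xi_\mu\xi_\mu^\top G$. Replace $g_\mu$ by $g_0$ and sum over the mini-batch at rate $\eps$. The results are $-\eps\omega\,u^\top Gm$ and $\eps\omega\,u^\top GHGu$, which give the last terms.

All the other terms converge, so $O_1$ and $O_2$ exist.
\end{proof}

\paragraph*{\bf An upper bound --} Let $\gamma\le1$. By the Cauchy--Schwarz inequality, $|B|\le\sigma\sqrt{YJ}$, so $2(B-J)\le\sigma^2Y/2$. Then \eqref{b2} gives $O_2\le\sigma^2\gamma/2\eps+\omega^2D'/a$. Moreover,
\[
c_0|\phi|^2\le\sum_{s_\mu=0}(\xi_\mu^\top\phi)^2+\phi^\top H\phi,\qquad \phi^\top H\phi\le\gamma\,u^\top HGu,\qquad |u-\phi|^2\le u^\top HGu .
\]
Since $\E\,u^\top HGu/N\to J$, we conclude that
\begin{equation}\label{up}
Q\le C\left(\gamma/\eps+\omega^2D'+J\right).
\end{equation}

\paragraph*{\bf Proof of Theorem~\ref{T2} --} The claims about $\chi$ were proved in Appendix~\ref{C}.

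Let $\delta>0$. Then $|\Xi_s(u-u_s)|^2=|r_s|^2-|\zeta_s-\Xi_su_s|^2$. By (F2), \eqref{LS} and \eqref{loss},
\[
\left|\sqrt Q-\frac\sigma{\sqrt\delta}\right|\le\frac{\sigma\sqrt{1/\chi-\delta}}{\sqrt a-1}.
\]
With $\chi\to1/\delta$ and \eqref{dQ}, this proves (i). With \eqref{lowU}, it proves (iii) for $\delta>0$.

Let $\delta<0$ and $\eps\le|\delta|^3$, so that $1/\chi\le|\delta|$ by \eqref{lowS}. Insert $\Xi_su=\zeta_s-r_s$ in \eqref{JD}. By (F2), (F3) and \eqref{loss}, for every $\gamma>0$,
\[
J\le\frac{2\sigma^2a}{|\delta|}+\frac{2\sigma^2}{\chi(1-\sqrt a)^2}\le\frac C{|\delta|},\qquad
D'\le\frac{2\sigma^2a}{|\delta|^3}+\frac{2\sigma^2}{\chi(1-\sqrt a)^4}\le\frac C{|\delta|^3}.
\]
Letting $\gamma\to0$ in \eqref{up} gives $Q\le C/|\delta|$. This completes (iii) and gives the upper bound on $d^2$ in (ii).

For the lower bound, note that $r_s-\langle r\rangle_s=-\Xi_s(u-\langle u\rangle)$, while $\E|\langle r\rangle_s|^2/N\to b(\alpha-1)\sigma^2$. The triangle inequality gives
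\[
\sqrt{C_0d^2/2}\ge\sigma\sqrt{b(\alpha-1)}-\sigma/\sqrt\chi ,
\]
and $\chi\to\infty$. \qed

\section{The distance in the critical window}\label{E}

We work in the limit of Theorem~\ref{T3}. Put $\gamma=\eps^{2/3}\tilde\gamma$, with $\tilde\gamma>0$ fixed, and $p=\sqrt{\tilde\gamma+h^2}$. By \eqref{g0}, $\gamma g_0^2+(\delta+\gamma)g_0=1$. Hence
\begin{equation}\label{sc}
\omega\sim\gamma g_0\sim\eps^{1/3}(p-h),\qquad Y\sim\frac{\eps^{-1/3}}{p-h},\qquad \gamma Y\sim\eps^{1/3}(p+h).
\end{equation}
From \eqref{JD} we have $J\le2\sigma^2(Y+1/\chi\gamma)$ and $D'\le J/\gamma$. With \eqref{chi} and \eqref{up}, this gives
\begin{equation}\label{Qb}
Q=O(\eps^{-1/3}).
\end{equation}

\paragraph*{\bf Closing the balance equations --} A sample outside the mini-batch has been used before, so it is correlated with the weights. We show that it nevertheless acts as a fresh sample to leading order.

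\begin{lemma}\label{fresh}
$O_1=\gamma B'+O(\eps^{-1/6})$ and $O_2=D-\gamma D'+O(\eps^{-1/6})$.
\end{lemma}
\begin{proof}
When $s_\mu=0$ we have $G=G\cav$ and $m=m\cav$. Put $\phi\cav=\gamma G\cav u\cav$ and $\eta_\mu=(1-s_\mu)\,\xi_\mu^\top(\phi-\phi\cav)$. By the Markov property, exchangeability and \eqref{loss},
\[
\E[(1-s_\mu(0))f_\mu(-t)^2]=(1-b)(1-e^{-\nu t})\,\E f_\mu^2\le\eps t\,\Big(\frac{\sigma^2}{\alpha\chi}+o(1)\Big).
\]
Apply Lemma~\ref{cavity} and \eqref{CS} with $A=\gamma G$, for which $\tr A^2\le\gamma\,\tr G$. Minkowski's inequality gives
\[
\limsup_N\,(\E\eta_\mu^2)^{1/2}\le C\sqrt{\frac{\gamma g_0\eps}\chi}\int_0^\infty\sqrt{tR(2t)}\,\dd t .
\]
The prefactor is $O(\eps^{5/6})$. By the Cauchy--Schwarz inequality, the integral is at most $\sqrt{g(-x)}/x$ for any $x>0$. Taking $x=\theta\eps^{2/3}$, Lemma~\ref{gap} shows that it is $O(\eps^{-5/6})$. Thus $\eta_\mu=O(1)$ in $L^2$.

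The pair $(\phi\cav,m\cav)$ is independent of $(\xi_\mu,\zeta_\mu,s_\mu)$. By \eqref{duh} and the Sherman--Morrison formula, its $L^2$ distance from $(\phi,m)$ stays bounded as $N\to\infty$. Averaging over sample $\mu$, and using that $\zeta_\mu\xi_\mu$ has mean zero, we get
\begin{align*}
\E(\xi_\mu^\top\phi\cav)^2&=\frac1N\E\big(|\phi|^2+\phi_1^2/\Delta\big)+o(1),\\
\E(\xi_\mu^\top\phi\cav)(\zeta_\mu-\xi_\mu^\top m\cav)&=-\frac1N\E\big(\phi^\top m+\phi_1m_1/\Delta\big)+o(1).
\end{align*}
Here $\E|\phi|^2/N\to D-\gamma D'\le Q$, $\ \E\,\phi^\top m/N\to-\gamma B'$, and $\lim\E|m|^2/N\le\sigma^2Y$. For the first coordinate,
\[
\phi_1^2\le G_{11}\,\phi^\top(H+\gamma)\phi\le\gamma G_{11}|u|^2 .
\]
So $\limsup\E\phi_1^2/N\le\gamma g_0Q=O(1)$, by (F1), \eqref{sc} and \eqref{Qb}.

Each discarded term is thus a product of a factor that is $O(1)$ in $L^2$ and a factor that is $O(\eps^{-1/6})$ in $L^2$.
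\end{proof}

\paragraph*{\bf Limit equations --} For complex $\gamma$ and $x\ge0$ we have $|x+\gamma|\ge(x+|\gamma|)\cos(\frac12\arg\gamma)$. Hence
\begin{equation}\label{sector}
|D(\gamma)|\le\frac Q{\cos(\frac12\arg\gamma)},\qquad |B(\gamma)|\le\frac{\sigma\sqrt{Q\,Y(|\gamma|)}}{\cos(\frac12\arg\gamma)} .
\end{equation}
By \eqref{Qb} and Montel's theorem, $\eps^{1/3}\sigma^{-2}(Q,B,D)$ converges along a subsequence. The limit $(\tilde Q,\tilde B,\tilde D)$ is analytic in $\tilde\gamma\in\mathbb C\setminus(-\infty,0]$.

Divide \eqref{b1} and \eqref{b2} by $\sigma^2\eps^{1/3}$, and use \eqref{chi}, \eqref{sc} and Lemma~\ref{fresh}. The errors in the lemma contribute $O(\eps^{1/6})$. Writing $k=k(h)$ and $\partial_p=2p\,\partial_{\tilde\gamma}$, we obtain
\begin{align}
\partial_p\tilde B+(p^2-h^2)\tilde B&=p+h-k,\\
\partial_p\tilde D+\Big[2(p^2-h^2)-\frac1{p-h}\Big]\tilde D&=2(p^2-h^2)(\tilde Q-\tilde B).
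\end{align}
These equations extend analytically to ${\rm Re}\,p>|h|$, where $\tilde\gamma=(p-h)(p+h)$ avoids $(-\infty,0]$. Let $\psi_x(p)=e^{p^3/3-xp}$, $\psi=\psi_{h^2}$ and $F=\psi\tilde B$. The equations become
\begin{equation}\label{ode}
F'=(p+h-k)\psi,\qquad \partial_p\frac{\psi^2\tilde D}{p-h}=2(p+h)\psi^2(\tilde Q-\tilde B).
\end{equation}

\paragraph*{\bf Solvability --} We integrate along the contour made of two rays, from $\infty e^{-i\pi/3}$ to the point $|h|+1$ and on to $\infty e^{i\pi/3}$. On this contour $|\arg\tilde\gamma|\le2\pi/3$ and $|\tilde\gamma|\ge1$. So $\tilde B$ and $\tilde D$ are bounded there by \eqref{sector}, while $\psi$ decays faster than exponentially. All boundary terms vanish, and \eqref{ode} gives
\begin{equation}\label{solv}
\tilde Q\int(p+h)\psi^2=\int(p+h)\psi F=\int(F'+k\psi)F=k\int\psi F .
\end{equation}

Write $p'<p$ for the order along the contour. Since $F$ vanishes at both ends,
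\[
\int\psi F=\iint_{p'<p}F'(p')\psi(p)=-\iint_{p'<p}\psi(p')F'(p).
\]
Averaging the two expressions gives $\int\psi F=\mathcal I(h^2)$, where
\[
\mathcal I(x)=\frac12\iint_{p'<p}(p'-p)\,\psi_x(p)\psi_x(p').
\]
Because $\psi_x'=(p^2-x)\psi_x$, we have
\[
\mathcal I'(x)=\frac12\iint_{p'<p}\big[\psi_x'(p)\psi_x(p')-\psi_x(p)\psi_x'(p')\big]=-\int\psi_x^2 .
\]
Also $\mathcal I(+\infty)=0$, since ${\rm Re}\,p\ge1$ on the contour.

The Airy integral $\int\psi_x=2\pi i\,\Ai(x)$ gives, after rescaling, $\int\psi_x^2=2\pi i\,2^{-1/3}\Ai(2^{2/3}x)$. Integrating and differentiating this identity in $x$, we find
\[
\int\psi F=\pi i\int_{\hat h^2}^\infty\Ai(x)\,\dd x,\qquad \int(p+h)\psi^2=2\pi i\;2^{-2/3}\Ai(\hat h^2)\,k(\hat h)\ne0 .
\]
Substituting in \eqref{solv} yields $\tilde Q=q(h)$, for every subsequence. With \eqref{dQ} and \eqref{chi}, this proves \eqref{main} and completes the proof of Theorem~\ref{T3}. \qed

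\end{document}
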